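# A Nonmonotone Gauss-Newton Method with Complexity Bounded Uniformly in the Scaling of the Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\|Wr(x)\|^2$ over a closed convex set, where $W$ is a positive diagonal matrix and $r$ has an $L$-Lipschitz Jacobian of arbitrary rank. Let $q$ be the number of dyadic scales occupied by the weights, which is at most the number of residuals. Let $R$ bound the unweighted residual of each scale along the iterates. Given $W$ and $L$, a nonmonotone Gauss-Newton method stops after $O(q(1+LR/\varepsilon^2))$ evaluations, however large the weights are. Its output lies within $\varepsilon/(9L)$ of a point that becomes stationary when the unweighted Jacobian is perturbed by at most $\varepsilon$. For every $W$ and for large $LR/\varepsilon^2$, this order is optimal among deterministic algorithms, when convex constraints and arbitrary dimension are allowed. Without constraints, a number of further evaluations that is polylogarithmic in the ratio of the weights gives a point that is itself $2\varepsilon$-stationary or has a prescribed small residual. A variant that knows neither $W$ nor $L$ has a similar guarantee, with the residual perturbed as well. In contrast, the usual monotone and nonmonotone Gauss-Newton methods can need a number of iterations that grows like the square root of that ratio.

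**Key Words.** Gauss-Newton method, badly scaled least-squares problems, nonmonotone acceptance rules, evaluation complexity, lower bounds.

## 1. Introduction

The subject of this paper is the scaled least-squares problem

$$\min_{x\in X} f(x)=(1/2)\|Wr(x)\|^2=(1/2)\sum_{i=1}^m w_i^2r_i^2(x). \tag{1}$$

Here $X\subseteq\mathbb R^n$ is nonempty, closed and convex, possibly the whole space, and $W=\operatorname{diag}(w_i)$ with $w_i>0$. The map $r:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and we assume throughout that its Jacobian satisfies, for some $L>0$,

$$\|J(x)-J(z)\|\le L\|x-z\|,\qquad x,z\in X. \tag{2}$$

Norms are Euclidean or spectral. Nothing is assumed about the rank of $J$. We write

$$y(x)=W^2r(x),\qquad \nabla f(x)=J(x)^Ty(x),\qquad \kappa=w_{\max}/w_{\min}.$$

When $\kappa$ is large, the level sets of $f$ are typically thin curved valleys, in which descent steps are short. The nonmonotone line searches of Refs. 1–2 are a standard remedy. Lampariello and Sciandrone (Ref. 3) combined such a search with the minimum-norm Gauss-Newton direction and an occasional regularized step, and proved global convergence without rank conditions. Fifteen of their test problems contain an explicit scale factor. On several of them the iteration count does not change with the factor, but on the scaled power valley it is 7, 78 and 822 for the factors $10^2$, $10^3$ and $10^4$. This raises the question of whether a Gauss-Newton method can be made immune to such factors on every problem.

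For linear problems, there is a well-developed theory that is uniform in the weights. It includes row-wise backward stability (Ref. 4), bounds for weighted pseudoinverses (Ref. 5), and layered least squares (Ref. 6). Nonlinear algorithms designed for large weights are given in Ref. 7, and uphill steps are recommended on empirical grounds in Ref. 8.

The complexity bounds known to us for (1) deteriorate with the weights. For a residual $F$ with an $L_F$-Lipschitz Jacobian, the method of Ref. 9 reduces a stationarity measure for $\|F\|$ below $\theta$ in $O(L_F\|F(x_0)\|/\theta^2)$ steps; see also Refs. 10–11. Yudin and Gasnikov (Ref. 12) show that this is optimal in terms of those quantities. For $F=Wr$, resolving the lightest residual to accuracy $\varepsilon$ calls for $\theta=\varepsilon w_{\min}$, and the bound becomes $O(\kappa^2L\|r(x_0)\|/\varepsilon^2)$. For a quadratic penalty with parameter $\kappa^2$ and independent constraint gradients, the analysis in Ref. 13 gives a bound that is linear in $\kappa$. Exact penalty methods (Ref. 10) avoid this growth, but they treat the limiting constrained problem, in which there are only two scales.

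We measure accuracy, for $X=\mathbb R^n$, by the condition $\|\nabla f(z)\|\le\varepsilon\|y(z)\|$. For $W=I$, this is the scaled-gradient criterion of Ref. 14. As in Ref. 11, we first ask for a point close to such a $z$. Our main result is that, under a bound $R$ on the residual of each scale, the deterministic evaluation complexity of this task is

$$\Theta(qLR/\varepsilon^2),\qquad q\le\min\{m,\ 2+\log_2\kappa\},$$

for every $W$ and for large $LR/\varepsilon^2$. Thus, only the number $q$ of scales matters, and their size does not. The upper bound holds for every $X$ and uses $W$ and $L$. The lower bound uses a compact set $X$ of high dimension.

In Section 2, we define the stationarity measure and two algorithms. In Section 3, we prove the upper bounds. In Section 4, we show that the usual stabilizations admit no bound uniform in $W$, and we prove the general lower bound. Section 5 discusses implementation and the limits of the results.

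## 2. Nonmonotone Gauss-Newton Methods

Let $B(x,\rho)$ be the closed ball, and let $\mathcal N(z)$ be the normal cone of $X$ at $z$.

We call $z\in X$ **$(\varepsilon,\tau)$-stationary** if there is a vector $u$ such that

$$\|u-r(z)\|\le\tau,\qquad \operatorname{dist}\big(-J(z)^TW^2u,\ \mathcal N(z)\big)\le\varepsilon\|W^2u\|. \tag{3}$$

If $\tau=0$, we call it **$\varepsilon$-stationary**. Zeros of $r$ are included.

This is a backward error in the unweighted data. Condition (3) holds if and only if $z$ is exactly stationary for (1) with the residual $r(x)+b+E(x-z)$, for some $\|b\|\le\tau$ and $\|E\|\le\varepsilon$. Indeed, $u=r(z)+b$, and $E^TW^2u$ ranges over the ball of radius $\varepsilon\|W^2u\|$.

The **scales** of $W$ are the nonempty sets among

$$I_j=\{i:2^j\le w_i<2^{j+1}\},\qquad j\in\mathbb Z.$$

Their number is $q$. We put $\|u\|_*=\max_j\|u_{I_j}\|$, so that $\|u\|_*\le\|u\|$ for every $W$.

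By (2), the linearization $\ell_x(z)=r(x)+J(x)(z-x)$ satisfies

$$\|r(z)-\ell_x(z)\|\le(L/2)\|z-x\|^2,\qquad x,z\in X. \tag{4}$$

A test on the values of $f$ multiplies this error by the largest weight. We therefore discount the error before applying the weights, by means of the function

$$\psi_a(v)=\min\{\|Wu\|:\|u-v\|\le a\}.$$

A trial point $z$ is accepted at $x_k$ if

$$\psi_a(r(z))\le\psi_{4a}(r(x_k)). \tag{5}$$

This rule may accept a point at which $f$ is far larger than at all the previous iterates.

As in Ref. 3, the minimum-norm step is the normal choice and a regularized step is the safeguard. For a closed convex set $Y\subseteq X$ and $x\in Y$, the latter comes from the convex problem

$$P(x,\beta,Y):\qquad \min_{z,e}\big\{\|W(\ell_x(z)+e)\|:\ z\in Y\cap B(x,\beta),\ \|e\|\le L\beta^2/2\big\}.$$

If $(\hat z,\hat e)$ is a solution and $\hat u=\ell_x(\hat z)+\hat e$, then (4) gives

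$$\|W\hat u\|\le\min_{z\in Y\cap B(x,\beta)}\|Wr(z)\|,\qquad \|\hat u-r(\hat z)\|\le L\beta^2. \tag{6}$$

**Scale-Uniform Gauss-Newton Algorithm (Algorithm SGN)**

- **Data.** $x_0\in X$, $\varepsilon>0$, $\Delta=\varepsilon/(9L)$, $a=L\Delta^2$, $D\in[\Delta,\infty]$.
- **Step 0.** Set $k=0$.
- **Step 1.** If $\|r(x_k)\|\le4a$, return $x_k$.
- **Step 2.** Compute $d=-(WJ(x_k))^\dagger Wr(x_k)$ and $z=x_k+d$. If $\|d\|\le D$, $z\in X$ and (5) holds, go to Step 4.
- **Step 3.** Obtain $z$ by solving $P(x_k,\Delta,X)$. If (5) fails, return $x_k$.
- **Step 4.** Set $x_{k+1}=z$, $k=k+1$, and go to Step 1.

The scale factors may also be hidden, so that only $F=Wr$ and its Jacobian $F'$ are available. For this case, we take the trust-region form of the Levenberg-Marquardt step (Ref. 15) and remove the acceptance test.

**Free Levenberg-Marquardt Algorithm (Algorithm FLM)**

- **Data.** $x_0\in X$, any $\Delta>0$.
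- **Step $k$** $(k\ge1)$. Let $x_k$ minimize $\|F(x_{k-1})+F'(x_{k-1})(z-x_{k-1})\|$ over $z\in X\cap B(x_{k-1},\Delta/\sqrt k)$.

## 3. Convergence Analysis

For $u\ne0$, put

$$\nu(u)=W^2u/\|W^2u\|,\qquad \omega(u)=\|W^2u\|/\|Wu\|\ge w_{\min}.$$

The gradient of the convex function $\|W\cdot\|$ at $u$ is $\omega(u)\nu(u)$. Hence, for all $u'$,

$$\|Wu'\|\ge\|Wu\|+\omega(u)\,\nu(u)^T(u'-u). \tag{7}$$

We also use the following optimality condition. Suppose that $x\in X$, $\rho>0$, and that $z$ minimizes a differentiable function over $X\cap B(x,\rho)$, with gradient $g$ at $z$. Since $X$ meets the interior of the ball,

$$g+\pi+\lambda(z-x)=0,\qquad \pi\in\mathcal N(z),\quad\lambda\ge0,\quad\lambda(\|z-x\|-\rho)=0. \tag{8}$$

The first result replaces the usual telescoping of the values of $f$. Counting one scale at a time is related to the layers of Ref. 6 and to the path-length bounds for quadratics in Ref. 16.

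**Proposition 3.1.** Let $\delta>0$, and let $R(\cdot)$ be positive and nondecreasing on $[0,\infty)$. Let $u_0,\dots,u_{K-1}$ be nonzero vectors with $\|u_k\|_*\le R(k)$ and

$$\|Wu_{k-1}\|\ge\|Wu_k\|+\delta\,\omega(u_k),\qquad 1\le k<K. \tag{9}$$

Then $K\le N_q$, where $N_0=0$ and $N_{i+1}=N_i+1+5R(N_i)/\delta$. In particular, $K\le q(1+5R/\delta)$ if $R$ is constant.

**Proof.** Let $t_k=\|Wu_k\|$. Call the scale $I_j$ light at $k$ if $2^j<t_k/(4R(k))$. The contribution of the light scales to $t_k^2$ is at most

$$\sum_{2^j<t_k/(4R(k))}4^{j+1}R(k)^2\le t_k^2/3.$$

Thus some scale is not light. Let $j(k)$ be the least index of such a scale. The scales that are not light contribute at least $2t_k^2/3$, and their weights are at least $2^{j(k)}$. Therefore,

$$\omega(u_k)\ge(4/5)\,2^{j(k)},\qquad t_k\le4R(k)\,2^{j(k)}.$$

Since $t_k/R(k)$ decreases, $j(k)$ is nonincreasing. The indices therefore split into at most $q$ consecutive runs on which $j(k)$ is constant. If a run with value $j$ starts at $k$ and has $p$ elements, then (9) gives

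$$(p-1)\,\delta\,(4/5)\,2^j\le t_k\le4R(k)\,2^j.$$

Hence $p\le1+5R(k)/\delta$. By induction, the first $i$ runs contain at most $N_i$ indices. □

The next result is a growth property in the spirit of Polyak's theorem on the convexity of the image of a small ball (Ref. 17). Nonstationarity of one point takes the place of surjectivity of the Jacobian.

**Proposition 3.2.** Let $x\in X$ and $0<\rho\le\varepsilon/(9L)$. Let $z^*$ be a minimizer of $f$ over $X\cap B(x,\rho)$ that is not $\varepsilon$-stationary. Then $r(z^*)\ne0$, $\|z^*-x\|=\rho$, and $\nu^*=\nu(r(z^*))$ satisfies

$$\nu^{*T}(r(z)-r(z^*))\ge4L\|z-z^*\|^2,\qquad z\in X\cap B(x,\rho). \tag{10}$$

**Proof.** Zeros of $r$ are $\varepsilon$-stationary, so $r(z^*)\neq0$. After division by $\|y(z^*)\|$, condition (8) holds at $z^*$ with $g=J(z^*)^T\nu^*$. Nonstationarity gives $\lambda\|z^*-x\|>\varepsilon$. Hence $\|z^*-x\|=\rho$ and $\lambda>9L$.

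For $z\in X\cap B(x,\rho)$, we have $\pi^T(z-z^*)\le0$ and $\|z-x\|\le\|z^*-x\|$. It follows that

$$g^T(z-z^*)\ge\lambda(x-z^*)^T(z-z^*)\ge(\lambda/2)\|z-z^*\|^2.$$

Together with (4), this proves (10). □

We can now prove the main upper bound.

**Proposition 3.3.** Algorithm SGN stops at some iterate $x_N$, after at most $N+1$ Jacobian evaluations and $2N+3$ residual evaluations. Moreover:

(i) every minimizer of $f$ over $X\cap B(x_N,\Delta)$ is $\varepsilon$-stationary, so that $x_N$ is within $\varepsilon/(9L)$ of an $\varepsilon$-stationary point;

(ii) if $\|r(x_k)\|_*\le R$ at the iterates, then

$$N\le q\,(1+135\,LR/\varepsilon^2);$$

(iii) if $D<\infty$, then, without any boundedness assumption, $N$ is at most a number that depends only on $m$, $L$, $\varepsilon$, $D$, $\|r(x_0)\|$ and $\|J(x_0)\|$.

**Proof.** Write $r_k=r(x_k)$, and consider the iterates at which the algorithm does not stop. There $\|r_k\|>4a$, so the vector $u_k$ attaining $\psi_{4a}(r_k)$ is nonzero. Its optimality condition is

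$$u_k=r_k-4a\,\nu(u_k).$$

Thus $(I+\mu W^2)u_k=r_k$ for some $\mu>0$, which gives $\|u_k\|_*\le\|r_k\|_*$.

Every $u$ with $\|u-r_k\|\le a$ satisfies $\nu(u_k)^T(u-u_k)\ge3a$. By (5) and (7), for $k\geq 1$,

$$\|Wu_{k-1}\|\ge\psi_a(r_k)\ge\|Wu_k\|+3a\,\omega(u_k).$$

Since $\omega\ge w_{\min}$, the algorithm stops. The evaluation counts follow from its instructions.

Proposition 3.1 applies to $u_0,\dots,u_{N-1}$ with $\delta=3a=\varepsilon^2/(27L)$. This proves (ii). For (iii), note that $\|x_k-x_0\|\le kD$, and use $q\le m$ and

$$R(k)=\|r(x_0)\|+kD\|J(x_0)\|+Lk^2D^2/2.$$

To prove (i), suppose that a minimizer $z^*$ is not $\varepsilon$-stationary. Taking $z=x_N$ in (10), we get $\nu^{*T}(r_N-r(z^*))\ge4a$. By (7),

$$\psi_{4a}(r_N)\ge\|Wr(z^*)\|>0.$$

Hence the algorithm did not stop at Step 1. By (6), the point $z$ of Step 3 satisfies $\psi_a(r(z))\le\|Wr(z^*)\|$. Thus (5) holds, and the algorithm did not stop at Step 3 either. This is a contradiction. □

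If $X$ is bounded, one may take $R=\max_X\|r\|$ in (ii), simultaneously for all $W$.

The point $x_N$ may lie high on the wall of the valley. In the unconstrained case, it can be replaced by a point that itself passes a stationarity test, at an additive cost.

**Proposition 3.4.** Let $X=\mathbb R^n$, let $x=x_N$ be the output of Algorithm SGN, and let $\zeta>0$. Put

$$G=\|J(x)\|+\varepsilon,\qquad \Lambda=1+2\kappa^2G^2/(L\zeta).$$

With at most $6(1+\log_2\Lambda)^2$ further evaluations of $(r,J)$, one can compute $z\in B(x,\Delta)$ such that

$$\|\nabla f(z)\|\le2\varepsilon\|y(z)\|\qquad\text{or}\qquad\|r(z)\|\le\zeta. \tag{11}$$

**Proof.** All the points $z$, $z'$, $z_j$, $z^*$ below lie in $B(x,\Delta)$, where $\|J\|\le G$. Put

$$g(z)=J(z)^T\nu(r(z)),\qquad h=9\Delta/\Lambda,\qquad\eta=\Delta/\Lambda^2.$$

We use the inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$.

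Suppose that $z$ violates (11) and that $\|z'-z\|\le h$. Since $Gh\le\zeta/2$, we have $r(z')\ne0$, and

$$\|g(z')-g(z)\|\le L\Lambda\|z'-z\|\le\varepsilon. \tag{12}$$

As $\|g(z)\|>2\varepsilon$, the point $z'$ is not $\varepsilon$-stationary.

Call $\rho\in(0,\Delta]$ critical if all the minimizers of $f$ over $B(x,\rho)$ are $\varepsilon$-stationary. By Proposition 3.3(i), $\Delta$ is critical.

Given $\rho$, set $z_0=x$ and $\beta_j=2^{-j}\Delta$, and obtain $z_{j+1}$ from $P(z_j,\beta_j,B(x,\rho))$. Let $z(\rho)$ be the point reached after $\lceil1+3\log_2\Lambda\rceil$ steps, and put $z(0)=x$. If $z=z(\rho)$ satisfies (11), we are done. Otherwise, we perform the test

$$\|c-x\|\le\eta,\qquad\text{where } c=z+\rho\,g(z)/\|g(z)\|. \tag{13}$$

We claim that the test succeeds if $\rho$ is not critical. Let $z^*$ be a minimizer over $B(x,\rho)$ that is not $\varepsilon$-stationary. If $\|z_j-z^*\|\le\beta_j$, then (6), (7) and (10) give

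$$4L\|z_{j+1}-z^*\|^2\le\nu^{*T}(r(z_{j+1})-r(z^*))\le L\beta_j^2.$$

Hence $\|z_{j+1}-z^*\|\le\beta_{j+1}$. By induction, $\|z-z^*\|\le\Delta/(2\Lambda^3)\le h$. By (8), $x=z^*+\rho\,g(z^*)/\|g(z^*)\|$. Using (12), we obtain

$$\|c-x\|\le(1+\rho L\Lambda/\varepsilon)\|z-z^*\|\le2\Lambda\|z-z^*\|\le\eta,$$

which proves the claim.

Now bisect $[0,\Delta]$, keeping a left endpoint at which (13) holds and a critical right endpoint. This is possible by the claim, and because (13) holds trivially at $0$. Suppose that no point satisfying (11) has appeared after $\lceil2\log_2\Lambda\rceil$ bisections. The endpoints then satisfy $\rho<\rho'\le\rho+\eta$.

Let $z=z(\rho)$, let $z'$ minimize $f$ over $B(x,\rho')$, and put $s=z'-z$. Since $f(z')\le f(z)$, inequalities (7) and (4) give $g(z)^Ts\le L\|s\|^2/2$. Therefore,

$$(\rho+2\eta)^2\ge\|z'-c\|^2=\|s\|^2-2\rho\,g(z)^Ts/\|g(z)\|+\rho^2\ge(17/18)\|s\|^2+\rho^2.$$

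As $\rho,\eta\le\Delta$, this yields $\|s\|^2\le9\eta\Delta<h^2$. By (12), $z'$ is not $\varepsilon$-stationary, although $\rho'$ is critical. This contradiction shows that (11) has been met. The bisections use at most $(1+2\log_2\Lambda)(2+3\log_2\Lambda)$ evaluations, and at most one more is needed at $x$. □

Condition (11) gives the ordinary gradient test when the heavy residuals are regular. Suppose that $w_{\min}=1$, and let $H$ be the set of rows with $w_i>1$. Assume that, at the points generated,

$$\|r\|\le\bar R,\qquad\|J\|\le\bar G,\qquad\|J_H^Ty_H\|\ge\sigma\|y_H\|,$$

with known constants independent of $W$ and $4\varepsilon\le\sigma\le\bar G$. The last inequality holds if the rows in $H$ are uniformly independent. The first alternative of (11) gives

$$(\sigma-2\varepsilon)\|y_H\|\le(\bar G+2\varepsilon)\bar R,$$

and hence $\|\nabla f(z)\|\le8\varepsilon\bar G\bar R/\sigma$. The second gives $\|\nabla f(z)\|\le\bar G\kappa^2\zeta$. Under these assumptions, and for small $\theta$, we therefore reach $\|\nabla f(z)\|\le\theta$ in $O(q\theta^{-2}+\log^2(\kappa/\theta))$ evaluations.

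We turn to Algorithm FLM. Its iterates depend only on $F$, so the next result holds for all factorizations $F=Wr$ at once.

**Proposition 3.5.** Let $\{x_k\}$ be generated by Algorithm FLM. Let $K\ge2q$ be an integer, and suppose that $\|r(x_k)\|_*\le R$ for $K\le k\le2K$. Then one of $x_K,\dots,x_{2K}$ is $(\varepsilon,\tau)$-stationary, with

$$\varepsilon=\frac{6L\Delta+15qR/\Delta}{\sqrt K},\qquad\tau=\frac{L\Delta^2}{2K}.$$

**Proof.** Suppose not. Put $\rho=\Delta/\sqrt K$. For $K\le k\le2K$, let $s_k=x_k-x_{k-1}$ and $u_k=\ell_{x_{k-1}}(x_k)$. By (4), $\|u_k-r(x_k)\|\le\tau$. Hence $\|u_k\|_*\le R+\tau$, and $u_k\ne0$ because (3) fails.

Condition (8) for the $k$th subproblem gives

$$J(x_{k-1})^T\nu(u_k)+\pi+\lambda s_k=0,\qquad\pi\in\mathcal N(x_k).$$

By (2) and the failure of (3), $\lambda\|s_k\|>\varepsilon-L\rho>0$. The radius constraint is thus active, and $\|s_k\|\ge\rho/\sqrt2$. Since $\pi^Ts_k\ge0$,

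$$\nu(u_k)^T(r(x_{k-1})-u_k)\ge\lambda\|s_k\|^2\ge(\varepsilon-L\rho)\rho/\sqrt2\ge7\tau+10qR/K.$$

For $k>K$, replacing $r(x_{k-1})$ by $u_{k-1}$ loses at most $\tau$. By (7), the vectors $u_K,\dots,u_{2K}$ satisfy (9) with

$$\delta=6\tau+10qR/K\ge10q(R+\tau)/K.$$

Proposition 3.1 gives $K+1\le q+K/2\le K$, a contradiction. □

Any choice of $\Delta$ thus gives the rate $K^{-1/2}$, with a constant depending only on $L$, $R$, $\Delta$ and $q\le m$. We always have $\tau\le\varepsilon^2/(72L)$. The choice $\Delta=\sqrt{qR/L}$ gives $\varepsilon=21\sqrt{qLR/K}$.

## 4. Lower Bounds

We first quantify the familiar difficulty of curved valleys. Consider sequences that satisfy, for some $\Gamma\ge1$ and all $k$,

$$\|W\ell_{x_k}(x_{k+1})\|\le\|Wr(x_k)\|\le\Gamma\|Wr(x_0)\|. \tag{14}$$

The first inequality holds for any stepsize in $[0,1]$ along a Gauss-Newton or Levenberg-Marquardt direction. The second holds with $\Gamma=1$ for monotone methods and for the rules of Refs. 1–3, with any memory length.

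**Proposition 4.1.** Let $X=\mathbb R^2$, $r(\xi_1,\xi_2)=(\xi_2-\xi_1^2,\ 1-\xi_1)$, $W=\operatorname{diag}(\kappa,1)$ and $x_0=0$. If (14) holds and $k\le\sqrt{\kappa/(8\Gamma)}$, then no $(2/5)$-stationary point lies within distance $1/4$ of $x_k$.

**Proof.** The first components of $r(x_{k+1})$ and $\ell_{x_k}(x_{k+1})$ have modulus at most $\Gamma/\kappa$. They differ by the square of the change in $\xi_1$. Each step therefore changes $\xi_1$ by at most $\sqrt{2\Gamma/\kappa}$, and $|\xi_1|\le3/4$ on $B(x_k,1/4)$. On this ball, $r\ne0$, $\det J=1$ and $\|J\|<5/2$. Hence $\|J^Ty\|>(2/5)\|y\|$. □

On the same problem, Proposition 3.3(iii) bounds the iteration count of Algorithm SGN, with $D<\infty$, independently of $\kappa$.

We next show that Proposition 3.3(ii) has the optimal order for each $W$. A deterministic algorithm knows $W$, $X$, $L$, $R$ and $\varepsilon$. It queries $(r,J)$ at points of $\mathbb R^n$, each determined by the previous answers, and its output counts as a query. The scalar chains and the adversarial choice of coordinates below are adapted from Ref. 18. The additional task is to couple the chains so that the scales must be resolved one after another.

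**Proposition 4.2.** There are absolute constants $c_1,c_2>0$ with the following property. Let $W$ be any positive diagonal matrix, and let $L,R,\varepsilon>0$ satisfy $LR/\varepsilon^2\ge c_1$. Then there are a dimension $n$ and a compact convex set $X\subset\mathbb R^n$ such that, for every deterministic algorithm, some $r$ satisfies the following conditions:

(i) inequality (2) holds, and $\|r\|_*\le R$ on $X$;

(ii) none of the first $c_2\,qLR/\varepsilon^2$ queries is within distance $\varepsilon/L$ of an $(\varepsilon,\varepsilon^2/L)$-stationary point.

**Proof.** *Construction.* List the scales in decreasing order, and select one row from the first, the eighth, the fifteenth, and so on. After renumbering, the selected rows are $1,\dots,p$, where $p=\lceil q/7\rceil$ and $w_{i-1}\ge64w_i$.

Let $T\ge10^8$ be an integer, and put $h=\lfloor T/48\rfloor$. The variables are $x^i\in\mathbb R^{ph+T}$ and $v_i\in\mathbb R$, for $i\le p$, and $x'\in\mathbb R^{m-p}$. The set $X$ is given by

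$$\|x^i\|\le26\sqrt T,\qquad0\le v_i\le6T,\qquad\|x'\|\le2.$$

Let $\Psi$ and $\Phi$ vanish at $-\infty$ and have the derivatives

$$\Psi'(t)=\max\{0,\ 4-16|t-3/4|\},\qquad\Phi'(t)=\min\{2,\ \max\{0,\ 4-2|t|\}\}.$$

Then $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Also, $0\le\Phi\le6$, $\Phi(1)=5$, and $\Phi'=2$ on $[-1,1]$.

For each $i\le p$, let $b_{i1},\dots,b_{iT}$ be orthonormal vectors, to be chosen later. Put

$$\xi_{ij}=b_{ij}^Tx^i,\qquad A_i=\sum_{j=1}^T\Psi(\xi_{ij}),\qquad\xi_{10}=1,\qquad\xi_{i0}=24A_{i-1}/T\quad(i\ge2),$$

$$S_i=\sum_{j=1}^T\Psi(\xi_{i,j-1})\Phi(\xi_{ij}),\qquad r_i=T+v_i+\|x^i\|^2/2-S_i.$$

The remaining residuals are the coordinates of $x'$.

We have $0\le S_i\le6T$, and $0\le\partial S_i/\partial\xi_{ij}\le26$ for $j\ge1$. On $X$, it follows that $|r_i|\le345T$ and $\|r\|_*\le346T$. Since $S_i\le6(1+A_i)$, we also have on $X$

$$A_i<T/24\quad\Longrightarrow\quad r_i\ge T/2. \tag{15}$$

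The functions $\Psi$, $\Phi$ and their derivatives are bounded and Lipschitz, and each $\xi_{ij}$ occurs in at most two terms of $S_i$. The gradient of $\xi_{i0}$ has norm at most $96/\sqrt T$ and Lipschitz constant at most $384/T$. Hence each $\nabla r_i$ has an absolute Lipschitz constant. Each block $x^i$ enters at most two rows, so $J$ has an absolute Lipschitz constant $L_0\ge1$.

*Stationary points.* Let $x\in X$, $\|u-r(x)\|\le1$ and $y=W^2u$. We claim that

$$\operatorname{dist}(-J(x)^Ty,\ \mathcal N(x))\ge(\sqrt3/2-1/4)\|y\|. \tag{16}$$

Write $J=J_0+J_1$, where $J_1$ consists of the derivatives of $r_i$ with respect to $x^{i-1}$. The rows of $J_1$ have disjoint supports and norms at most $24\cdot96/\sqrt T$. Thus $\|J_1\|\le1/4$.

The matrix $J_0$ is block diagonal and $X$ is a product. Hence the squared distance from $-J_0^Ty$ to $\mathcal N(x)$ is a sum over the blocks $(x^i,v_i)$ and $x'$. We show that block $i$ contributes at least $y_i^2$ whenever $\xi_{i0}\ge1$.

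- If $y_i<0$, then $r_i<1$, and so $v_i<6T$. The coordinate $v_i$ contributes at least $y_i^2$.
- If $y_i>0$ and $v_i>0$, this coordinate again contributes at least $y_i^2$.
- If $y_i>0$ and $v_i=0$, put $g_i=\nabla_{x^i}r_i=x^i-\nabla_{x^i}S_i$. On the boundary of the ball, $g_i^Tx^i\ge0$. Hence $x^i$ always contributes $y_i^2\|g_i\|^2$, and it suffices to prove $\|g_i\|\ge1$.

Consider the last case. If some $\xi_{ij}<1$, take the first such $j$. Then $\Psi(\xi_{i,j-1})=1$, and

$$b_{ij}^Tg_i\le\xi_{ij}-\Phi'(\xi_{ij})\le-1.$$

If all $\xi_{ij}\ge1$, then $S_i\ge5T$ and $\|\nabla_{x^i}S_i\|\le2\sqrt T$. In this situation, $\|g_i\|<1$ would give $\|x^i\|\le(5/2)\sqrt T$ and $r_i\le-7T/8$. This is incompatible with $u_i>0$.

If instead $\xi_{i0}<1$, then $i\ge2$, and (15) gives $r_{i-1}\ge T/2$. Since $|u_i|\le346T$ and $w_{i-1}\ge64w_i$, we get $|y_i|\le|y_{i-1}|/2$. The first $p$ blocks together therefore contribute at least $(3/4)\sum_{i\le p}y_i^2$.

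Let $u'$ and $y'$ be the remaining components of $u$ and $y$. From $y'^Tu'\ge0$ and $\|u'-x'\|\le1$, we get $-y'^Tx'\le\|y'\|$. If $\|x'\|=2$, the projection of $-y'$ onto the normal ray has length at most $\|y'\|/2$. In the interior, the normal cone is $\{0\}$. Thus this block contributes at least $(3/4)\|y'\|^2$, and (16) follows.

Since $\sqrt3/2-1/4>1/2$, a $(1/2,1)$-stationary point must have $u=0$ in (3), and hence $\|r\|\le1$.

*Choice of the vectors.* Divide the first $ph$ queries into $p$ phases of $h$ queries each. On receiving the $j$th query of phase $i$, choose $b_{ij}$ orthogonal to the earlier vectors $b_{il}$ and to the $i$th blocks of all the queries received so far, including this one. At the end of the phase, choose $b_{i,h+1},\dots,b_{iT}$ in the same way. The dimension $ph+T$ is sufficient for this.

At the $j$th query of phase $i$, every such completion gives $\xi_{il}=0$ for $l\ge j$, and $\xi_{i'l}=0$ for $i'>i$ and $l\ge1$. Near this query, we have $A_i\le j-1<T/48$. Hence all the sums $S_{i'}$ with $i'>i$ vanish identically there, and $S_i$ reduces to its first $j$ terms. The answer therefore depends only on vectors already chosen, and it agrees with the final $r$.

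All $ph$ queries have $\xi_{pl}=0$ for $l\ge h$. A point of $X$ within distance $1/2$ of one of them has $A_p<T/24$. By (15), it has $r_p\ge T/2$, so it is not $(1/2,1)$-stationary.

*Rescaling.* Put $\alpha=4L_0\varepsilon^2/L$ and $\beta=2L_0\varepsilon/L$. Replace $r$ by $\alpha r(\cdot/\beta)$ and $X$ by $\beta X$. The Lipschitz constant becomes $L$. The tolerances $(1/2,1)$ become $(\varepsilon,\alpha)$, where $\alpha\ge\varepsilon^2/L$, and the distance $1/2$ becomes $\beta/2\ge\varepsilon/L$.

Take $T=\lfloor R/(346\alpha)\rfloor$, which gives (i). For a large enough absolute constant $c_1$, we have $T\ge10^8$. Finally, $ph\ge c_2\,qLR/\varepsilon^2$ for an absolute constant $c_2>0$, which gives (ii). □

Every $\varepsilon$-stationary point is $(\varepsilon,\varepsilon^2/L)$-stationary. Propositions 3.3 and 4.2 therefore give the complexity $\Theta(qLR/\varepsilon^2)$ stated in Section 1. The lower bound also matches Proposition 3.5 when $\Delta=\sqrt{qR/L}$.

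## 5. Implementation Issues and Final Remarks

Rule (5) is inexpensive. If $\|v\|\le a$, then $\psi_a(v)=0$. Otherwise, the minimizer has components $u_i=v_i/(1+\mu w_i^2)$, where $\mu>0$ solves the monotone scalar equation $\|v-u\|=a$.

For $X=\mathbb R^n$, if the optimal value at Step 3 is positive, the step $s=z-x_k$ satisfies

$$(J^T\hat W^2J+\lambda I)s=-J^T\hat W^2r,\qquad\hat W^2=\operatorname{diag}\big(w_i^2/(1+\mu w_i^2)\big),$$

for some $\lambda\ge0$ and $\mu>0$. It is thus a Levenberg-Marquardt step in which the weights are capped at $\mu^{-1/2}$.

The fast local behavior of the pure iteration is retained. We have

$$\psi_a(v)\le w_{\max}\max\{0,\ \|v\|-a\},\qquad\psi_{4a}(v)\ge w_{\min}(\|v\|-4a).$$

Hence (5) holds whenever $\|r(x_k)\|>4a$ and $\|r(z)\|\le\|r(x_k)\|/(4\kappa)$. Near an interior zero at which $J$ has full column rank, Algorithm SGN therefore takes pure Gauss-Newton steps until it stops. The neighborhood given by this argument depends on $W$.

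A nondiagonal weighting reduces to (1). If $F=A\varphi$ and $A=U\Sigma V^T$ is a compact singular value decomposition, take $W=\Sigma$ and $r=V^T\varphi$. For example, let $\varphi$ list the monomials up to a fixed degree, and let $X$ be bounded. Then $L$ and $R$ can be chosen independently of $A$. For polynomial residuals, the bounds of Propositions 3.3(ii) and 3.5 are thus uniform over all coefficients, with stationarity measured through this factorization.

The results have three limits. First, they count evaluations and assume exact solutions of the convex subproblems; we report no numerical experiments. Second, (3) is a condition of Fritz John type. If the heavy rows are nearly dependent, it may hold before the light residuals have been minimized, which is why the ordinary gradient bound in Section 3 needs regularity. Third, Proposition 4.2 uses constraints and concerns deterministic algorithms. We do not know whether the factor $q$ is necessary when $X=\mathbb R^n$.
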